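# Efficient Simultaneous Confidence Bands for Sparse Longitudinal Regression with Symmetric or Smoothly Varying Errors of Unknown Law

Claude

*Autonomous unpublished manuscript*

*Abstract:* We construct simultaneous confidence bands for the mean of sparse longitudinal data that use the dependence within subjects and the shape of the error law, neither of which is assumed known. Under Hölder and moment conditions weaker than those of Ma, Yang, and Carroll (2012), a piecewise constant estimator obeys their Gumbel limit. Its asymptotic variance is never larger than theirs, and is strictly smaller wherever repeated measurements are correlated. When the measurement error has finite Fisher information, the variance is reduced to the inverse Fisher information in two cases: the errors are symmetric, or the design density, noise level and centered trajectories are smoother than the mean is assumed to be. Over a Hölder ball of known order $s>0$ and known radius, the same estimator gives an asymptotically honest band with width of order $(\log n/n)^{s/(2s+1)}$. In these two cases, under slightly stronger moment conditions, its constant is optimal: in the worst case over the ball, no honest band is narrower by a fixed factor on a set of fixed positive length, even if it is given the error law.

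*Key words and phrases:* Adaptive estimation, confidence band, exact minimax constant, Fisher information, longitudinal data, piecewise constant spline.

## 1. Introduction

In many longitudinal studies each subject is seen at a few irregular times, and one wants a statement about the whole mean curve. The data are pairs $(X_{ij},Y_{ij})$, $1\le i\le n$, $1\le j\le N_i$, with

$$
Y_{ij}=m(X_{ij})+e_{ij},\qquad e_{ij}=U_i(X_{ij})+\sigma(X_{ij})\varepsilon_{ij}. \tag{1.1}
$$

The visit times $X_{ij}$ have density $f$ on $[0,1]$. The $U_i$ are copies of a centered process $U$ with covariance function $G$, and the $\varepsilon_{ij}$ are copies of a variable $\varepsilon$ with mean 0 and variance 1. The data are sparse in that the $N_i$ are copies of a fixed positive integer variable $N$.

Ma, Yang, and Carroll (2012) gave the first simultaneous band for $m$ in this setting. They fitted a piecewise constant spline with bin width $h$ by least squares, and proved a Gumbel limit for its maximal deviation when $m$ is Lipschitz and $U$ is Gaussian of finite rank. Their estimator has asymptotic variance $\{nhI_0(x)\}^{-1}$, where

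$$
I_0(x)=\frac{f(x)\,EN}{G(x,x)+\sigma^2(x)}. \tag{1.2}
$$

Zheng, Yang, and Härdle (2014) obtained a local linear band, and Gu et al. (2014) treated varying coefficients. Cai and Hu (2024) allowed splines of any order, non-Gaussian processes of infinite rank, and sampling from sparse to dense. Lou and Wu (2026) developed a unified theory for local linear estimators, and Kassi and Patilea (2025) worked with Fourier series. These bands are centered at linear smoothers of the pooled data. Dependence may enter their calibration, but it is not used to reduce the estimation error.

More is known about efficiency in related problems. Wang (2003) showed that the within-subject covariance can lower the pointwise variance of a kernel estimator, and Li, Peng, and Tong (2013) built a band after removing subject-specific intercepts. For independent data, adaptation to an unknown error law goes back to Beran (1974) and Stone (1975); see Linton and Xiao (2007) and Young, Shah, and Samworth (2026) for nonparametric regression. For independent Gaussian noise, Korostelev (1993) and Donoho (1994) found the exact minimax constant in the supremum norm. Gaïffas (2005) extended it to random designs and gave a corresponding band.

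This paper has three results for model (1.1).

1. The theorem of Ma, Yang, and Carroll (2012) holds, under weaker assumptions, for a new estimator with $I_0$ replaced by a function $I\ge I_0$. Under symmetry or extra smoothness, $I$ is the Fisher information for the value of $m$ at one visit, given all the data of the subject.
2. For a known Hölder ball of any order, this estimator gives an honest band whose width has the minimax order and an explicit constant depending on $I(x)$.
3. When $I$ is the Fisher information and slightly more moments exist, the constant cannot be improved in the worst case. The lower bound holds at almost all $x$ at once, whereas a lower bound for supremum loss constrains a band only at its widest point.

To our knowledge, no earlier band for (1.1) attains this bound.

Section 2 defines the estimator and states the results. Section 3 decomposes the estimation error, Section 4 concerns computation, and Section 5 evaluates the gain in two examples. Section 6 discusses limitations. Proofs are in the Appendix.

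## 2. Main Results

For $s>0$, put $p=\lceil s\rceil-1$ and

$$
[g]_s=\sup_{x\ne x'}\frac{|g^{(p)}(x)-g^{(p)}(x')|}{|x-x'|^{s-p}},\qquad \|g\|_{C^s}=\sum_{k\le p}\|g^{(k)}\|_\infty+[g]_s .
$$

Let $\mathcal H=\mathcal H(s,L)$ be the set of functions on $[0,1]$ with $[g]_s\le L$. Divide $[0,1]$ into $K$ bins $\chi_1,\dots,\chi_K$ of length $h=1/K$, with midpoints $x_J$. We write $J(x)$ for the index of the bin containing $x$, and $\bar g_J=h^{-1}\int_{\chi_J}g$. Our assumptions are the following.

(A1) *$m\in\mathcal H(s,L)$ for some $s,L>0$.*

(A2) *For some $\beta\in(0,1]$, the functions $f$ and $\sigma$ are positive and $\beta$-Hölder on $[0,1]$. The process $U$ is measurable, and $E\{U(x)-U(x')\}^2\le C|x-x'|^{2\beta}$.*

(A3) *The families $(N_i)$, $(U_i)$, $(X_{ij})$, $(\varepsilon_{ij})$ are each iid and are mutually independent, and $EN<\infty$.*

(A4) *$\sup_xE|U(x)|^r+E|\varepsilon|^r<\infty$ for some $r>2+1/s$.*

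(A5) *$K=O(n^\vartheta)$ for some $\vartheta<1-2/r$, and $nh^{2s+1}=O(\log n)$.*

The assumptions of Ma, Yang, and Carroll (2012) imply these with $s=1$. Theirs require a Gaussian $U$ of finite rank, $\beta>2/3$, all moments of $N$, and more than $4/(1-\vartheta)$ moments of $\varepsilon$. Throughout, the law of $(N,X,U,\varepsilon)$ and the function $\sigma$ are fixed.

The *design* of a subject is $(N,X_1,\dots,X_N)$. Let $\Sigma$ be the covariance matrix of $e=(e_1,\dots,e_N)$ given the design. Call $\varepsilon$ *regular* if it has an absolutely continuous density $f_\varepsilon$ whose score $\rho=-f_\varepsilon'/f_\varepsilon$ satisfies $E\rho^2(\varepsilon)<\infty$. Then $e$ has a density $f_e$ given the design, with scores $S_k=-(\partial_kf_e/f_e)(e)$. Define

$$
I_{\rm L}(x)=f(x)E\{N(\Sigma^{-1})_{11}\mid X_1=x\},\qquad I_{\rm F}(x)=f(x)E(NS_1^2\mid X_1=x). \tag{2.1}
$$

The first of these governs the pointwise variance in Wang (2003).

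**Proposition 1.** *Under* (A2) *and* (A3), *$I_{\rm L}$ is continuous and $I_{\rm L}\ge I_0$. The inequality is strict at $x$ if and only if $G(x,x)>0$ and $P(N\ge2)>0$. If $\varepsilon$ is regular, then $I_{\rm F}$ is continuous and $I_{\rm F}\ge I_{\rm L}$, with equality when $U$ and $\varepsilon$ are Gaussian.*

To visit $j$ of subject $i$ we attach the record $Z_{ij}=(d,t,v)$, where

$$
d=N_i,\qquad t=(X_{ik})_{k\ne j},\qquad v=\big(e_{ij},(e_{ik})_{k\ne j}\big).
$$

The estimator combines test functions of these records. We treat three cases. In each, $d_0$ ranges over the positive integers, $t^\nu$ over monomials in $d_0-1$ variables, and $\omega$ over $\mathbb Q^{d_0}$.

**(L)** There is no further assumption. The test functions are $1(d=d_0)\,t^\nu v_k$, $k\le d_0$, and $I=I_{\rm L}$.

**(S)** The error $\varepsilon$ is regular, and both $\varepsilon$ and the process $U$ are symmetric about zero. The test functions are $1(d=d_0)\,t^\nu\sin(\omega^{\rm T}v)$, and $I=I_{\rm F}$.

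**(G)** The error $\varepsilon$ is regular. For some $s'\in(s,\lfloor s\rfloor+1)$, we have $f,\sigma\in C^{s'}$ and $E(\|U\|_{C^{s'}}+|\varepsilon|)^{\lfloor s\rfloor+1}<\infty$. The test functions are those of (S) together with the corresponding cosines, and $I=I_{\rm F}$.

List the test functions as $\psi_1,\psi_2,\dots$, in such a way that $\psi_l$ has $d_0\le l$ and $|\omega|_1\le l$. Set

$$
D=\lceil\log n\rceil,\qquad M=\lceil e^{\sqrt{\log n}}\rceil,\qquad n_0=\lfloor n/\log n\rfloor,\qquad n_1=n-n_0,
$$

and $\boldsymbol\Psi=(\psi_1,\dots,\psi_D)^{\rm T}$. We write $\partial_k$ for $\partial/\partial v_k$.

The pilot estimator $\widetilde m$ is the least squares polynomial of degree $\lfloor s\rfloor$ on each of $KM$ equal bins, fitted to $(X_{i1},Y_{i1})$, $i\le n_0$. Let $\widetilde Z_{ij}$ be $Z_{ij}$ with each error $e_{ik}$ replaced by the residual $Y_{ik}-\widetilde m(X_{ik})$. From the remaining subjects compute

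$$
(\widehat{\mathbf u}_J,\widehat{\mathbf a}_J,\widehat{\mathbf V}_J)=\frac1{n_1h}\sum_{i>n_0}\sum_{j=1}^{N_i}1(X_{ij}\in\chi_J)\,(\boldsymbol\Psi,\ \partial_1\boldsymbol\Psi,\ \boldsymbol\Psi\boldsymbol\Psi^{\rm T})(\widetilde Z_{ij}).
$$

In cases (L) and (S), put $\widehat{\mathbf u}_J^\circ=0$. In case (G), fix $M$ consecutive indices containing $J$, fit a polynomial of degree $\lfloor s\rfloor$ to $J'\mapsto\widehat{\mathbf u}_{J'}$ on them by least squares, and let $\widehat{\mathbf u}^\circ_J$ be its value at $J$. With $\widehat{\mathbf c}_J=(\widehat{\mathbf V}_J+D^{-1}{\rm Id})^{-1}\widehat{\mathbf a}_J$, define

$$
\widehat m_J=\frac1h\int_{\chi_J}\widetilde m+\frac{\widehat{\mathbf c}_J^{\rm T}(\widehat{\mathbf u}_J-\widehat{\mathbf u}_J^\circ)}{\widehat{\mathbf c}_J^{\rm T}\widehat{\mathbf a}_J},\qquad 
\widehat I_J=\frac{(\widehat{\mathbf c}_J^{\rm T}\widehat{\mathbf a}_J)^2}{\widehat{\mathbf c}_J^{\rm T}\widehat{\mathbf V}_J\widehat{\mathbf c}_J},\qquad 
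\widehat\sigma_J=(n_1h\widehat I_J)^{-1/2}. \tag{2.2}
$$

These quantities are well defined with probability tending to one, and are set arbitrarily otherwise. Reaching efficiency through a growing list of moment conditions follows Newey (1988); see Qu, Lindsay, and Li (2000) for a related device with longitudinal data. The recentering over a wider window in case (G) is akin to the outrigger of Young, Shah, and Samworth (2026).

For a function $g$, let $\widehat\zeta(g)$ be the vector with coordinates $(\widehat m_J-\bar g_J)/\widehat\sigma_J$. For $y\in\mathbb R^K$, let $\|y\|_{(R)}$ be the largest Euclidean norm of $R$ consecutive coordinates of $y$. Let $\zeta$ be standard normal in $\mathbb R^K$.

**Theorem 1.** *Assume* (A1)–(A5) *and one of* (L), (S), (G). *Uniformly in $m\in\mathcal H$, we have $\sup_x|\widehat I_{J(x)}-I(x)|=o_p(1)$ and, for any integers $1\le R\le\log n$,*

$$
\sup_{y\in\mathbb R}\Big|P\{\|\widehat\zeta(m)\|_{(R)}\le y\}-P\{\|\zeta\|_{(R)}\le y\}\Big|\to0 .
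$$

*Moreover $\widehat\zeta_{J(x)}(m)\to_dN(0,1)$ for each $x\in[0,1]$.*

For $\alpha\in(0,1)$ and $a_K=(2\log K)^{1/2}$, the critical value of Ma, Yang, and Carroll (2012) is

$$
Q_K(\alpha)=a_K-a_K^{-1}\left[\tfrac12\log(2\pi a_K^2)+\log\{-\tfrac12\log(1-\alpha)\}\right].
$$

**Corollary 1.** *In Theorem 1, suppose also that $s\le1$ and $nh^{2s+1}\log n\to0$. Then*

$$
P\Big\{\sup_{x\in[0,1]}\frac{|\widehat m_{J(x)}-m(x)|}{\widehat\sigma_{J(x)}}\le Q_K(\alpha)\Big\}\to1-\alpha,
$$

*and $\{\widehat m_{J(x)}-m(x)\}/\widehat\sigma_{J(x)}\to_dN(0,1)$ for each $x$. Under the assumptions of Ma, Yang, and Carroll (2012), and with the same bins, the ratio of the width of this band to the width of theirs tends to $\{I_0(x)/I(x)\}^{1/2}$ in probability, uniformly in $x$.*

This band does not use $L$. Like any undersmoothed band, it can be narrowed further by taking fewer bins. To find the limit of such improvements, we now take $s$ and $L$ as known. A *band* $\mathcal B$ is a family of closed intervals $\mathcal B(x)$, possibly empty, that is jointly measurable in $x$ and the data. Its width is $|\mathcal B(x)|$. It *covers* $m$ if $m(x)\in\mathcal B(x)$ for all $x\in[0,1]$, and it is *honest* if

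$$
\liminf_{n\to\infty}\inf_{m\in\mathcal H}P_m(\mathcal B\text{ covers }m)\ge1-\alpha .
$$

Take

$$
\tau_n=(\log n/n)^{1/(2s+1)},\qquad A=\lceil\log\log n\rceil,\qquad K=\lceil A/\tau_n\rceil,\qquad R=A^2. \tag{2.3}
$$

Let $Q_{K,R}(\alpha)$ be the $1-\alpha$ quantile of $\|\zeta\|_{(R)}$, and put

$$
\widehat{\mathcal C}=\{g\in\mathcal H:\|\widehat\zeta(g)\|_{(R)}\le Q_{K,R}(\alpha)\},\qquad 
\widehat{\mathcal B}(x)=\Big[\inf_{g\in\widehat{\mathcal C}}g(x),\ \sup_{g\in\widehat{\mathcal C}}g(x)\Big]. \tag{2.4}
$$

The band is empty if $\widehat{\mathcal C}$ is. Envelopes of confidence sets were used in this way by Dümbgen (2003) and Davies, Kovac, and Meise (2009). The half-width to be attained is

$$
w_n(x;I)=\kappa_sL^{1/(2s+1)}\left\{\frac{2\log n}{(2s+1)\,nI(x)}\right\}^{s/(2s+1)}, \tag{2.5}
$$

where $\kappa_s$ is the optimal recovery constant of Donoho (1994),

$$
\kappa_s=\sup\Big\{g(0):\ g:\mathbb R\to\mathbb R,\ [g]_s\le1,\ \int g^2\le1\Big\}.
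$$

For $s=1$ the extremal function is triangular, $\kappa_1=(3/2)^{1/3}$, and $w_n(x;I)=[L\log n/\{nI(x)\}]^{1/3}$.

**Theorem 2.** *Assume* (A1)–(A4) *and one of* (L), (S), (G), *and use* (2.3). *Uniformly in $m\in\mathcal H$, $P_m(m\in\widehat{\mathcal C})\to1-\alpha$, so that $\widehat{\mathcal B}$ is honest, and*

$$
\sup_{A\tau_n\le x\le1-A\tau_n}\frac{|\widehat{\mathcal B}(x)|}{2w_n(x;I)}\le1+o_p(1),\qquad \sup_{0\le x\le1}|\widehat{\mathcal B}(x)|=O_p(\tau_n^s).
$$

An undersmoothed spline band has width of order $\{\log n/(nh)\}^{1/2}$, with $nh^{2s+1}\log n\to0$. This is the case in Ma, Yang, and Carroll (2012) and in the sparse regime of Cai and Hu (2024). That width exceeds $w_n$ by a factor diverging faster than $(\log n)^{1/(2s+1)}$.

The lower bound needs one more assumption.

(A6) *The error $\varepsilon$ is regular, and $E|\rho(\varepsilon)|^q+EN^{q/2}<\infty$ for some $q>2$.*

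**Theorem 3.** *Under* (A2), (A3) *and* (A6), *for all $s,L>0$ and $\delta\in(0,1)$,*

$$
\sup_{\mathcal B}\inf_{m\in\mathcal H}P_m\Big[\mathcal B\text{ covers }m,\ \ {\rm Leb}\{x:|\mathcal B(x)|<2(1-\delta)w_n(x;I_{\rm F})\}>\delta\Big]\to0 .
$$

*The supremum is over all bands, including those that use $f$, $\sigma$ and the laws of $N$, $U$ and $\varepsilon$.*

**Corollary 2.** *Assume* (A1)–(A4) *and* (A6). *Consider case* (S), *case* (G), *or case* (L) *with Gaussian $U$ and $\varepsilon$. For every honest band $\mathcal B$ and $\delta\in(0,1)$, there are $m_n\in\mathcal H$ such that, with $P_{m_n}$-probability at least $1-\alpha-o(1)$, we have $|\mathcal B(x)|\ge(1-\delta)|\widehat{\mathcal B}(x)|$ outside a set of Lebesgue measure at most $\delta$.*

## 3. Decomposition

Let $Z(x)$ be the record of the first visit of a subject when $X_1$ is set to $x$. For a function $F(x,z)$, write $\langle F\rangle_x=f(x)E\{NF(x,Z(x))\}$. Since the visits are exchangeable,

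$$
E\sum_{j=1}^NF(X_j,Z_j)=\int_0^1\langle F\rangle_x\,dx. \tag{3.1}
$$

The population versions of the quantities in (2.2) are

$$
\boldsymbol\mu(x)=\langle\boldsymbol\Psi\rangle_x,\qquad \mathbf a(x)=\langle\partial_1\boldsymbol\Psi\rangle_x,\qquad \mathbf V(x)=\langle\boldsymbol\Psi\boldsymbol\Psi^{\rm T}\rangle_x,
$$

$$
\mathbf c=(\mathbf V+D^{-1}{\rm Id})^{-1}\mathbf a,\qquad \gamma=\mathbf c^{\rm T}\mathbf a,\qquad \Gamma=\mathbf c^{\rm T}\mathbf V\mathbf c .
$$

A subscript $J$ on these denotes evaluation at $x_J$. Note that $\boldsymbol\mu\equiv0$ in cases (L) and (S). Let $\mathbf u_J$ be $\widehat{\mathbf u}_J$ computed from the true records $Z_{ij}$.

We write $X=O^*(y)$ if $\sup_{m\in\mathcal H}P_m\{|X|>y(\log n)^C\}\to0$ for some constant $C$, where $|X|$ includes a maximum over all free indices. The letter $c$ denotes a small positive constant. Put $\eta=(nh)^{-1/2}$ and $\delta_n=M^{-\min(s,1/2)}$. Then $M=n^{o(1)}$, while $\delta_n$ tends to zero faster than every negative power of $\log n$.

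**Proposition 2.** *Under the assumptions of Theorem 1, $\gamma$ and $\Gamma$ converge to $I$ uniformly on $[0,1]$, and*

$$
\widehat m_J-\bar m_J=\frac{\mathbf c_J^{\rm T}(\mathbf u_J-E\mathbf u_J)}{\gamma_J}+O^*(\eta\delta_n),\qquad \widehat I_J=\frac{\gamma_J^2}{\Gamma_J}+O^*(n^{-c}). \tag{3.2}
$$

The pilot error enters $\widehat{\mathbf u}_J$ in two ways. Its value at the visit in $\chi_J$ cancels against the first term of (2.2). Its values at the other visits of the subject are averaged over $[0,1]$, which makes them negligible. The convergence of $\gamma$ and $\Gamma$ may be arbitrarily slow. This does not affect coverage, because $\widehat I_J$ estimates the information of the estimating function actually used, at a polynomial rate.

## 4. Implementation

The band of Corollary 1 needs the pilot fit and one $D\times D$ linear system per bin. No covariance surface, eigenfunction or error density is estimated. If the visits of a subject are stored in time order, they should first be permuted at random, so that (A3) applies.

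The quantile $Q_{K,R}(\alpha)$ involves only independent standard normal variables and can be simulated. Each endpoint in (2.4) is the extreme value of a linear functional on a convex set. For $s=1$ there is also an explicit version. Let $\lambda_J\ge0$ be weights summing to one on $R$ consecutive bins. By the Cauchy–Schwarz inequality, $\widehat{\mathcal B}(x)$ lies in

$$
\sum_J\lambda_J\widehat m_J\ \pm\ \Big\{Q_{K,R}(\alpha)\Big(\sum_J\lambda_J^2\widehat\sigma_J^2\Big)^{1/2}+L\sum_J\lambda_J(|x_J-x|+h/2)\Big\}. \tag{4.1}
$$

For interior $x$, take $\lambda_J\propto(1-|x_J-x|/\ell)_+$ with $\ell=\{\log n/(nL^2\widehat I_{J(x)})\}^{1/3}$. By (A.7) below, the two terms in braces are at most $\{2/3+o_p(1)\}L\ell$ and $\{1/3+o_p(1)\}L\ell$. Thus (4.1) also attains the half-width $w_n(x;I)$.

## 5. Examples

Suppose that $N\equiv d$, that $U$ is a random intercept, and that $\sigma$ is constant. If $\varrho$ is the intraclass correlation, inverting $\Sigma$ gives

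$$
\frac{I_{\rm L}}{I_0}=\frac{1+(d-2)\varrho}{(1-\varrho)\{1+(d-1)\varrho\}} .
$$

For $d=5$ and $\varrho=0.8$ the ratio is about $4.05$, so the band of Corollary 1 is asymptotically half as wide as the least squares band. For $d\ge2$ the ratio is unbounded as $\varrho\to1$.

The shape of the error law gives a separate gain. If $U\equiv0$, then $I_{\rm L}=I_0$ and $I_{\rm F}/I_0=E\rho^2(\varepsilon)$, which equals 2 for Laplace errors.

## 6. Discussion

Under the conditions of Corollary 2, the first-order minimax width of an honest band is determined by the single function $I_{\rm F}$, and ignorance of the error law costs nothing.

The results have several limits. They are uniform in $m$ but not in the error law, and they concern sparse sampling only. The tuning sequences were chosen to keep the proofs short, and we make no claim about finite-sample performance. Theorem 2 uses $s$ and $L$; some such knowledge is needed for honest inference (Low (1997)). Theorem 3 is a worst-case statement and does not exclude narrower bands at particular functions $m$. Finally, if the errors are neither symmetric nor as smooth as (G) requires, case (L) still applies and still improves on $I_0$, but we do not know the optimal constant.

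## Appendix

### A.1. Preliminaries

The first lemma combines Proposition 2.1 and Lemma A.1 (Nazarov's inequality) of Chernozhukov, Chetverikov, and Kato (2017) with Lemma 3.1 of Chernozhukov, Chetverikov, and Kato (2013).

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be iid centered vectors in $\mathbb R^b$, $b\ge3$, with coordinates bounded by $B\ge1$ and variances in $[1/2,2]$. Let $W$ be a centered Gaussian vector with unit variances, whose covariance matrix is within $\epsilon\in(0,1)$ of that of $\xi_1$ entrywise. Then, for a universal constant $C$,*

$$
\sup_y\Big|P\Big(\max_jn^{-1/2}\sum_i\xi_{ij}\le y\Big)-P\big(\max_jW_j\le y\big)\Big|\le C\Big\{\frac{B^2\log^7(bn)}n\Big\}^{1/6}+C\epsilon^{1/3}\log^{2/3}(b/\epsilon).
$$

*Also $P(y<\max_jW_j\le y+u)\le Cu(\log b)^{1/2}$ for all $y$ and all $u>0$.*

For regular $\varepsilon$ and a fixed design,

$$
f_e(v)=E\prod_k\sigma(X_k)^{-1}f_\varepsilon\big[\{v_k-U(X_k)\}/\sigma(X_k)\big],
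$$

where the expectation is over $U$. By Fubini's theorem, $f_e$ has integrable weak partial derivatives and

$$
S_k=E\{\rho(\varepsilon_k)/\sigma(X_k)\mid e,\text{ design}\}. \tag{A.1}
$$

We also use $E\rho(\varepsilon)=0$ and $E\varepsilon\rho(\varepsilon)=1$.

**Proof of Proposition 1.** The function $G$ is continuous and $\Sigma\ge(\min\sigma^2){\rm Id}$, so $I_{\rm L}$ is continuous by dominated convergence. The number $1/(\Sigma^{-1})_{11}$ is the residual variance in the linear regression of $e_1$ on $e_2,\dots,e_N$. It is at most $G(x,x)+\sigma^2(x)$, with equality exactly when $G(x,X_k)=0$ for all $k\ge2$. Since $G$ is continuous and $f>0$, this proves the comparison with $I_0$.

Fix the design and let $S^{\rm L}=(\Sigma^{-1}e)_1$. By (A.1), $ES_1e_k=1(k=1)$. Hence $ES_1S^{\rm L}=E(S^{\rm L})^2=(\Sigma^{-1})_{11}$, and so $ES_1^2\ge(\Sigma^{-1})_{11}$. In the Gaussian case $S_1=S^{\rm L}$.

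Now vary $X_1=x$, keeping the rest of the design fixed. Translation and dilation are continuous in $L^1$, and $U$ is continuous in probability. Thus $f_e$ and $\partial_1f_e$ are $L^1$-continuous in $x$. For each $B>0$, it follows that

$$
\int\sup_{|u|\le B}(-2u\,\partial_1f_e-u^2f_e)=ES_1^2-E(|S_1|-B)_+^2
$$

is continuous in $x$. By (A.1) and Jensen's inequality, the last term is at most $E\{|\rho(\varepsilon)|/\min\sigma-B\}_+^2$, which tends to zero as $B\to\infty$. So $ES_1^2$ is continuous in $x$. It is bounded uniformly over designs, and dominated convergence shows that $I_{\rm F}$ is continuous. ∎

In Lemmas A.2–A.4 the assumptions of Theorem 1 are in force. For $l\le D$, the function $\psi_l$ vanishes when $d>D$, and

$$
|\psi_l|\le1\vee|v|_\infty,\qquad E(\psi_l^2\mid\text{design})\le C,\qquad \sum_k|\partial_k\psi_l|\le D,\qquad \sum_{k,k'}|\partial_k\partial_{k'}\psi_l|\le D^2. \tag{A.2}
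$$

**Lemma A.2.** *The supremum norms and $\beta$-Hölder constants of $\mathbf a$ and $\mathbf V$ are bounded by a power of $\log n$, as is the supremum norm of $\mathbf c$. Both $\gamma$ and $\Gamma$ converge uniformly to $I$.*

**Proof.** The records $Z(x)$ and $Z(x')$ differ only in $v_1$. The difference is independent of $N$ and has $L^2$ norm $O(|x-x'|^\beta)$. The first claims follow from this, (A.2), the Cauchy–Schwarz inequality, and $|\mathbf c|\le D|\mathbf a|$.

Fix $x$, and regard $\langle\cdot\rangle_x$ as a finite measure on records. Let $S=(\Sigma^{-1}v)_1$ in case (L), and $S=-(\partial_1f_e/f_e)(v)$ otherwise. Then $\langle S^2\rangle_x=I(x)$ and $\langle S\psi_l\rangle_x=\langle\partial_1\psi_l\rangle_x$. This is a direct computation in case (L) and an integration by parts in the other cases.

We claim that $S$ lies in the closed span of the $\psi_l$ in $L^2$ of this measure. In case (L), the entries of $\Sigma^{-1}$ are continuous in $t$ for each $d$. The claim then follows from the Weierstrass theorem and $\langle S^21(d>d_0)\rangle_x\to0$ as $d_0\to\infty$.

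In the other cases, let $S'$ be $S$ minus its projection on the closed span. In case (S), the measure is invariant under $v\mapsto-v$ and $S'$ is odd, so $S'$ is orthogonal to the cosine functions as well. In both cases, therefore, $S'$ is orthogonal to $1(d=d_0)t^\nu\exp({\rm i}\omega^{\rm T}v)$ for all rational $\omega$, and by continuity for all real $\omega$. The Weierstrass theorem and the uniqueness of Fourier transforms give $S'=0$.

It follows that

$$
I(x)-\gamma(x)=\min_{\mathbf b\in\mathbb R^D}\big\{\langle(S-\mathbf b^{\rm T}\boldsymbol\Psi)^2\rangle_x+|\mathbf b|^2/D\big\}
$$

decreases to zero as $n\to\infty$. Since $I$ and $\gamma$ are continuous, Dini's theorem makes the convergence uniform. Finally, $\Gamma\le\gamma$ and $\gamma^2=\langle S\,\mathbf c^{\rm T}\boldsymbol\Psi\rangle_x^2\le I\Gamma$. ∎

Put $T=n^{1/r}\log n$. By (A3), (A4) and a union bound, all $|e_{ij}|$ are at most $T$ with probability tending to one. By (A4) and (A5), for designs with $N\le D$ and for $k=1,2$,

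$$
h+T\eta=O(n^{-c}),\qquad T^{1-r}\le n^{-1/2},\qquad E\{|e|_\infty^k1(|e|_\infty>T)\mid\text{design}\}\le CDT^{k-r}. \tag{A.3}
$$

For $h\le H\le1$, call a function $w$ an *$H$-weight* if $|w|\le1/H$ and $w$ vanishes outside an interval of length $H$. Write

$$
\mathbb P_n(wF)=n_1^{-1}\sum_{i>n_0}\sum_{j=1}^{N_i}w(X_{ij})F(X_{ij},Z_{ij}).
$$

**Lemma A.3.** *Consider at most $n^2$ nonrandom pairs $(w,F)$, where $w$ is an $H$-weight, $F$ vanishes for $d>D$, $|F|\le B_1$ and $\sup_x\langle F^2\rangle_x\le B_2^2$. For large $n$, with probability at least $1-1/n$, all the pairs satisfy*

$$
\Big|\mathbb P_n(wF)-\int w(x)\langle F\rangle_x\,dx\Big|\le C(\log n)^2\{B_2(nH)^{-1/2}+B_1(nH)^{-1}\}.
$$

**Proof.** The contribution of one subject is bounded by $DB_1/H$. By the Cauchy–Schwarz inequality and (3.1), its second moment is at most $DB_2^2/H$. Apply Bernstein's inequality and a union bound. ∎

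**Lemma A.4.** *Let $\Delta=m-\widetilde m$. Then $\|\Delta\|_\infty=O^*(\eta M^{1/2})$. Uniformly over any $n^2$ nonrandom $H$-weights,*

$$
\int w\Delta=O^*\{\eta M^{-s}+(nH)^{-1/2}\}.
$$

**Proof.** The pilot bins have length $\tilde h=h/M$, and $n_0\tilde h\ge n^c$. On each pilot bin, consider the Gram matrix of the monomials rescaled to that bin, divided by $n_0\tilde h$. By Bernstein's inequality and the bounds on $f$, with probability tending to one all these matrices have eigenvalues in $[c,C]$. Condition on pilot visit times for which this holds.

Each pilot bin then contains at most $Cn_0\tilde h$ points, and $\widetilde m(y)=\sum_iW_i(y)Y_{i1}$. Here $|W_i(y)|\le C/(n_0\tilde h)$, and $W_i(y)=0$ unless $y$ and $X_{i1}$ share a pilot bin. The fit reproduces polynomials of degree $p$. Its conditional bias is therefore $O(\tilde h^s)$, which is $O^*(\eta M^{-s})$ by (A5).

In the noise term, replace $e_{i1}$ by $e_{i1}1(|e_{i1}|\le T)$. These variables are conditionally independent, with bounded variances and means $O(n^{-1/2})$. The coefficients $\int wW_i$ are at most $C/(n_0H)$ in absolute value, and at most $Cn_0H$ of them are nonzero. Bernstein's inequality bounds the integrated noise by

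$$
O^*\{(nH)^{-1/2}+T/(nH)\}=O^*\{(nH)^{-1/2}\}.
$$

The same argument, with $\tilde h$ in place of $H$, bounds the noise by $O^*(\eta M^{1/2})$ at $\lfloor s\rfloor+1$ equally spaced interior points of each pilot bin. These values control the supremum of a polynomial of degree $\lfloor s\rfloor$ on the bin. ∎

### A.2. Proof of Theorem 1

**Proof of Proposition 2.** The convergence of $\gamma$ and $\Gamma$ is in Lemma A.2. Let $w_J=h^{-1}1_{\chi_J}$ and $\boldsymbol\Psi^\flat=\boldsymbol\Psi1(|v|_\infty\le T)$. Apply Lemma A.3 to the entries of $\boldsymbol\Psi^\flat$, $\partial_1\boldsymbol\Psi$ and $\boldsymbol\Psi^\flat\boldsymbol\Psi^{\flat\rm T}$. The pair $(B_1,B_2)$ can be taken as $(T,C)$, $(D,CD)$ and $(T^2,CT)$, respectively. With (A.3) and Lemma A.2, this gives

$$
\begin{gathered}
\mathbf u_J-E\mathbf u_J=O^*(\eta),\qquad \mathbb P_n(w_J\partial_1\boldsymbol\Psi)=\mathbf a_J+O^*(n^{-c}),\\ 
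\mathbb P_n(w_J\boldsymbol\Psi\boldsymbol\Psi^{\rm T})=\mathbf V_J+O^*(n^{-c}).
\end{gathered}\tag{A.4}
$$

In the same way, $\mathbb P_n\{w_J1(d\le D)\}=O^*(1)$.

Passing from $Z_{ij}$ to $\widetilde Z_{ij}$ adds to each error the value of $\Delta$ at its visit time. By (A.2), this changes each $\psi_l$ and $\partial_1\psi_l$ by at most $D^2\|\Delta\|_\infty=O^*(n^{-c})$. Hence $\widehat{\mathbf a}_J-\mathbf a_J=O^*(n^{-c})$ and, by the Cauchy–Schwarz inequality, $\widehat{\mathbf V}_J-\mathbf V_J=O^*(n^{-c})$. Both regularized inverses have norm at most $D$, so

$$
|\widehat{\mathbf c}_J-\mathbf c_J|+|\widehat{\mathbf c}_J^{\rm T}\widehat{\mathbf a}_J-\gamma_J|+|\widehat{\mathbf c}_J^{\rm T}\widehat{\mathbf V}_J\widehat{\mathbf c}_J-\Gamma_J|=O^*(n^{-c}). \tag{A.5}
$$

Since $\gamma$ and $\Gamma$ are eventually bounded away from zero, the claim about $\widehat I_J$ follows.

Next let

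$$
\mathbf F(x,z)=\partial_1\boldsymbol\Psi(z)\Delta(x)+\sum_{k=2}^d\partial_k\boldsymbol\Psi(z)\Delta(t_{k-1}).
$$

Taylor's formula gives $\widehat{\mathbf u}_J=\mathbf u_J+\mathbb P_n(w_J\mathbf F)+O^*(\eta^2M)$. The pilot sample is independent of the other subjects. Applying Lemma A.3 conditionally on it, we get

$$
\mathbb P_n(w_J\mathbf F)=\int w_J(x)\langle\mathbf F\rangle_x\,dx+O^*(\eta^2M).
$$

Here $\langle\mathbf F\rangle_x=\mathbf a(x)\Delta(x)+\int_0^1\mathbf b(x,y)\Delta(y)\,dy$, where

$$
\mathbf b(x,y)=f(x)f(y)\,E\Big[N\sum_{k=2}^NE\{\partial_k\boldsymbol\Psi(Z(x))\mid N,X_k=y\}\Big].
$$

This kernel is nonrandom, with entries bounded by $CD^2$. By Lemma A.4 with $H=1$, its contribution is $O^*(\eta M^{-s}+n^{-1/2})$. Therefore

$$
\widehat{\mathbf u}_J=\mathbf u_J+\int w_J\mathbf a\Delta+O^*(\eta\delta_n). \tag{A.6}
$$

We now show that $\widehat{\mathbf u}^\circ_J=E\mathbf u_J+O^*(\eta\delta_n)$. In cases (L) and (S), both vectors are zero. In case (G), $\widehat{\mathbf u}_J^\circ=\sum_{J'}\lambda_{JJ'}\widehat{\mathbf u}_{J'}$, with $M$ nonrandom weights of size $O(1/M)$. So $w_J^\circ=\sum_{J'}\lambda_{JJ'}w_{J'}$ is a bounded multiple of an $Mh$-weight. By (A.6) and Lemmas A.3 and A.4 with $H=Mh$,

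$$
\widehat{\mathbf u}_J^\circ=\mathbb P_n(w_J^\circ\boldsymbol\Psi)+\int w_J^\circ\mathbf a\Delta+O^*(\eta\delta_n)=\int w_J^\circ\boldsymbol\mu+O^*(\eta\delta_n).
$$

By the chain rule, $x\mapsto\psi_l(Z(x))$ has $C^{s'}$ norm at most $C\{D(1+\|U\|_{C^{s'}}+|\varepsilon_1|)\}^{\lfloor s\rfloor+1}$. Thus $\|\boldsymbol\mu\|_{C^{s'}}=O^*(1)$. The bin averages of a polynomial form a polynomial of the same degree in $J$, so $w_J^\circ-w_J$ annihilates polynomials of degree $\lfloor s\rfloor$. Consequently

$$
\int(w_J^\circ-w_J)\boldsymbol\mu=O^*\{(Mh)^{s'}\}=O^*(\eta n^{-c}),
$$

because $s'>s$ and $h^s=O^*(\eta)$. As $E\mathbf u_J=\int w_J\boldsymbol\mu$, the assertion is proved.

Finally, $\int w_J\mathbf a\Delta=\mathbf a_J\bar\Delta_J+O^*(h^\beta\eta M^{1/2})$. Hence

$$
\widehat{\mathbf u}_J-\widehat{\mathbf u}_J^\circ=(\mathbf u_J-E\mathbf u_J)+\mathbf a_J\bar\Delta_J+O^*(\eta\delta_n),
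$$

and this vector is $O^*(\eta M^{1/2})$. By (A.5), replacing $\widehat{\mathbf c}_J/(\widehat{\mathbf c}_J^{\rm T}\widehat{\mathbf a}_J)$ by $\mathbf c_J/\gamma_J$ in (2.2) costs $O^*(\eta n^{-c})$. Since $\mathbf c_J^{\rm T}\mathbf a_J=\gamma_J$ and $h^{-1}\int_{\chi_J}\widetilde m=\bar m_J-\bar\Delta_J$, the terms $\bar\Delta_J$ cancel. This gives (3.2). ∎

**Proof of Theorem 1.** The claim about $\widehat I$ follows from Proposition 2 and the continuity of $I$. Define

$$
\xi_{iJ}=(h\Gamma_J)^{-1/2}\sum_j1(X_{ij}\in\chi_J)\,\mathbf c_J^{\rm T}\boldsymbol\Psi^\flat(Z_{ij}),\qquad \zeta_J^*=n_1^{-1/2}\sum_{i>n_0}(\xi_{iJ}-E\xi_{iJ}).
$$

The law of $\zeta^*$ does not depend on $m$. By (3.2), (A.3) and (A.4), $\widehat\zeta_J(m)=\zeta_J^*+O^*(\delta_n)$ and $\zeta^*_J=O^*(1)$.

We have $|\xi_{iJ}|\le Th^{-1/2}(\log n)^C$ and $E\xi_{iJ}=O^*(h^{1/2})$. In $E\xi_{iJ}\xi_{iJ'}$, the terms with the same visit in both factors vanish unless $J=J'$. In that case they contribute $1+O^*(h^\beta+T^{2-r})$, by (3.1), (A.3) and Lemma A.2. Two distinct visits fall in $\chi_J$ and $\chi_{J'}$ with probability $O(h^2)$, so by (A.2) the other terms contribute $O^*(h)$. The covariance matrix of $\xi_i$ is therefore within $O(n^{-c})$ of the identity, entrywise.

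For each set of $R$ consecutive coordinates, take a $1/n$-net of its unit sphere with at most $(3n)^R$ points. Let $\mathcal V$ be the union of these nets. Then $\log|\mathcal V|=O(\log^2n)$, and for all $y\in\mathbb R^K$,

$$
(1-1/n)\|y\|_{(R)}\le\max_{u\in\mathcal V}u^{\rm T}y\le\|y\|_{(R)}.
$$

Apply Lemma A.1 to the vectors $\{u^{\rm T}(\xi_i-E\xi_i)\}_{u\in\mathcal V}$ and $W=(u^{\rm T}\zeta)_{u\in\mathcal V}$. Here $B^2/n=O^*(T^2\eta^2)$ and $\epsilon=O(Rn^{-c})$. By (A.3), the Kolmogorov distance between $\max_uu^{\rm T}\zeta^*$ and $\max_uu^{\rm T}\zeta$ tends to zero. These two maxima differ from $\|\widehat\zeta(m)\|_{(R)}$ and $\|\zeta\|_{(R)}$, respectively, by $O^*(\delta_n)$. Such differences are negligible by the second part of Lemma A.1.

The pointwise limit follows from Lindeberg's theorem, since $\zeta^*_{J(x)}$ has variance tending to one and summands that are uniformly $o(1)$. ∎

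**Proof of Corollary 1.** For $s\le1$, $|m(x)-\bar m_{J(x)}|\le Lh^s$. After division by $\widehat\sigma_{J(x)}$, this is $o_p(1/a_K)$ uniformly in $x$. By Mills' ratio, $KP\{|\zeta_1|>Q_K(\alpha)+o(1/a_K)\}\to-\log(1-\alpha)$. Theorem 1 with $R=1$ now gives both limits. The ratio of widths follows from Theorem 1 and Proposition 1 of Ma, Yang, and Carroll (2012), by which their variance is $\{1+o(1)\}/\{nhI_0(x)\}$ uniformly in $x$. ∎

### A.3. Proof of Theorem 2

**Lemma A.5.** (i) *Let $W_n\ni0$ be intervals of diverging length, divided into equal cells of length tending to zero. Suppose that $[g_n]_s\le1$ on $W_n$, and that the step function $\bar g_n$ of cell averages satisfies $\limsup\int_{W_n}\bar g_n^2\le1$. Then $g_n(0)=O(1)$. If both endpoints of $W_n$ diverge, then $\limsup g_n(0)\le\kappa_s$.*

(ii) *We have $0<\kappa_s<\infty$, and the supremum defining $\kappa_s$ may be restricted to compactly supported functions.*

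**Proof.** (i) Let $E_n\ni0$ be an interval made of cells, with length in $[1,2]$. Let $P_n$ be the Taylor polynomial of $g_n$ at 0 of degree $p$. Since $|g_n-P_n|\le C$ on $E_n$, we have $\|\bar P_n\|_{L^2(E_n)}=O(1)$. Equivalence of norms on polynomials of degree $p$ gives

$$
\|P_n-\bar P_n\|_{L^2(E_n)}=o(1)\,\|P_n\|_{L^2(E_n)}.
$$

Thus the coefficients of $P_n$, including $g_n(0)$, are bounded.

Suppose both endpoints diverge. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly, with its first $p$ derivatives, to some $g$ with $[g]_s\le1$. Along it $\bar g_n\to g$ pointwise, so $\int g^2\le1$ by Fatou's lemma. Hence $g(0)\le\kappa_s$.

(ii) Let $[g]_s\le1$ and $\int g^2\le1$. The Taylor argument, applied around each point without averaging, bounds $g,\dots,g^{(p)}$ on $\mathbb R$ by a constant depending only on $s$. So $\kappa_s<\infty$, and clearly $\kappa_s>0$.

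Take a smooth, compactly supported $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$, and put $g_B=g\,\chi(\cdot/B)$. In the Leibniz expansion of $g_B^{(p)}$, the term $g^{(p)}\chi(\cdot/B)$ has $(s-p)$-Hölder constant at most $1+O(B^{p-s})$. Every other term has supremum norm and Lipschitz constant $O(1/B)$. Thus $[g_B]_s\le1+o(1)$ as $B\to\infty$. The function $g_B/\max(1,[g_B]_s)$ is admissible, and its value at 0 tends to $g(0)$. ∎

Define $\ell_x$ by

$$
L^2\ell_x^{2s+1}=\frac{2\log n}{(2s+1)\,nI(x)}.
$$

Then $\ell_x\asymp\tau_n$ uniformly in $x$, and $w_n(x;I)=\kappa_sL\ell_x^s$.

**Proof of Theorem 2.** Since $r>2+1/s$, the choice (2.3) satisfies (A5). The coverage statement is then immediate from Theorem 1. Gaussian concentration and a union bound give

$$
Q_{K,R}^2(\alpha)\le\big[R^{1/2}+\{2\log(K/\alpha)\}^{1/2}\big]^2=\{1+o(1)\}\frac{2\log n}{2s+1}. \tag{A.7}
$$

Choose $\epsilon_n\to0$ such that the event $\sup_x|\widehat I_{J(x)}-I(x)|\le\epsilon_n$ has probability tending to one, uniformly in $m$. The rest of the argument is deterministic on this event.

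Let $g_1,g_2\in\widehat{\mathcal C}$ and $g=(g_1-g_2)/2$, so that $[g]_s\le L$. Given $x$, let $W$ be a union of $R$ consecutive bins containing $x$, as nearly centered at $x$ as possible. By the triangle inequality,

$$
\sum_{J:\chi_J\subset W}n_1h\widehat I_J\bar g_J^2\le Q_{K,R}^2(\alpha).
$$

By (A.7) and the uniform continuity of $I$, it follows that $\int_W\bar g^2\le\{1+o(1)\}L^2\ell_x^{2s+1}$, uniformly in $x$, $g_1$ and $g_2$.

Consider the function $y\mapsto g(x+\ell_xy)/(L\ell_x^s)$ on the rescaled window. That window has length of order $A$ and cells of length of order $1/A$. So along any sequence of choices of $x$, $g_1$ and $g_2$, the hypotheses of Lemma A.5(i) hold. Both endpoints diverge if $A\tau_n\le x\le1-A\tau_n$. Thus $g(x)=O(\tau_n^s)$ uniformly on $[0,1]$, and $g(x)\le\{\kappa_s+o(1)\}L\ell_x^s$ uniformly on the smaller interval. Since $|\widehat{\mathcal B}(x)|$ is the supremum of $2g(x)$ over $g_1$ and $g_2$, the theorem follows. ∎

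### A.4. Proof of Theorem 3

For a function $\varphi$, let

$$
\Lambda(\varphi)=\prod_{i=1}^n\frac{f_e\big[\{e_{ij}-\varphi(X_{ij})\}_j\big]}{f_e\big[(e_{ij})_j\big]},
$$

where each factor uses the design of its own subject. Under $P_m$, this is the density of the absolutely continuous part of $P_{m+\varphi}$, and its law does not depend on $m$. The next lemma is a one-sided form of Le Cam's square-root expansion, at the scale $\log n$.

**Lemma A.6.** *Assume* (A2), (A3) *and* (A6). *Let $\varphi=\varphi_n$ vanish outside an interval of length $O(\tau_n)$, with $\|\varphi\|_\infty=O(\tau_n^s)$. Then*

$$
\log\Lambda(\varphi)\ge-\frac n2\int\varphi^2I_{\rm F}-o_p(\log n).
$$

**Proof.** Fix a design. Write $\varphi_k=\varphi(X_k)$, and let $f_\varphi$ be $f_e$ translated by $(\varphi_k)_k$. For $b\in\{2,q\}$,

$$
\int|f_\varphi^{1/b}-f_e^{1/b}|^b\le b^{-b}E\Big(\Big|\sum_k\varphi_kS_k\Big|^b\Bigm|\text{design}\Big)\le C\Big(\sum_k\varphi_k^2\Big)^{b/2}. \tag{A.8}
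$$

For the first inequality, integrate the directional derivative of $(f_e+\epsilon)^{1/b}$ along the translation, apply Minkowski's inequality, and let $\epsilon\downarrow0$. The second follows from (A.1), Jensen's inequality and the Marcinkiewicz–Zygmund inequality.

Let $H_0^2=E\int(f_\varphi^{1/2}-f_e^{1/2})^2$. If at most one visit lies in the supporting interval of $\varphi$, then $(\sum_k\varphi_kS_k)^2=\sum_k\varphi_k^2S_k^2$. For the other designs, use the last bound in (A.8). With (3.1), this gives

$$
4H_0^2\le\int\varphi^2I_{\rm F}+C\,E\{N\min(1,N\tau_n)\}\int\varphi^2=\int\varphi^2I_{\rm F}+o(\log n/n). \tag{A.9}
$$

In particular, $nH_0^2=O(\log n)$.

Write the $i$th factor of $\Lambda(\varphi)$ as $(1+W_i)^2$, with $W_i\ge-1$. Then $EW_i=-H_0^2/2$ and $EW_i^2\le H_0^2$. Fix $\epsilon\in(0,1)$. If $|W_i|>\epsilon$, then $|(1+W_i)^{2/q}-1|$ is bounded away from zero. By (A.8) with $b=q$ and Hölder's inequality,

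$$
nP(|W_1|>\epsilon)\le C_\epsilon\, n\,E\Big(N^{q/2-1}\sum_k|\varphi_k|^q\Big)=O(n\tau_n^{1+sq})\to0 .
$$

So $\max_i|W_i|\le\epsilon$ with probability tending to one. Chebyshev's inequality gives

$$
2\sum_iW_i=-nH_0^2+O_p(\sqrt{\log n}),\qquad \sum_iW_i^21(|W_i|\le\epsilon)\le nH_0^2+O_p(\sqrt{\log n}).
$$

Since $2\log(1+u)\ge2u-u^2/(1-\epsilon)$ for $|u|\le\epsilon$, with probability tending to one,

$$
\log\Lambda(\varphi)\ge-\{1+(1-\epsilon)^{-1}\}\,nH_0^2-O_p(\sqrt{\log n}).
$$

The lemma follows from (A.9), because $\epsilon$ is arbitrary. ∎

**Proof of Theorem 3.** Define $\ell_x$ with $I=I_{\rm F}$. By Lemma A.5(ii), there is a compactly supported $\phi$ with

$$
[\phi]_s\le1,\qquad \int\phi^2<1,\qquad \phi(0)\ge(1-\delta)\kappa_s.
$$

Fix $b$ with $\int\phi^2<b<1$, and put $\varphi_t(x)=L\ell_t^s\phi\{(x-t)/\ell_t\}$ for $t\in[0,1]$. Then $[\varphi_t]_s\le L$ and $\varphi_t(t)\ge(1-\delta)w_n(t;I_{\rm F})$. Also, uniformly in $t$,

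$$
\frac n2\int_0^1\varphi_t^2I_{\rm F}\le\Big\{\int\phi^2+o(1)\Big\}\frac{\log n}{2s+1}.
$$

Let $r_n=n^{-b/(2s+1)}$. Lemma A.6 applies along every sequence $t=t_n$, so

$$
\sup_tP\big[\min\{\Lambda(\varphi_t),\Lambda(-\varphi_t)\}<r_n\big]\to0. \tag{A.10}
$$

*The prior.* Divide $[0,1]$ into $K^*=\lfloor(\tau_n\log n)^{-1}\rfloor$ equal cells $C_k$. Let $C_k^\circ$ consist of the points of $C_k$ at distance at least $\tau_n\sqrt{\log n}$ from its ends. Each cell is occupied, independently, with probability $1/\log n$. An occupied cell receives a uniform point $t_k\in C_k^\circ$ and a uniform sign $\iota_k$. Set $m=\sum\iota_k\varphi_{t_k}$, summing over the occupied cells.

For large $n$, each bump is supported in its own cell, and distinct supports are at least $\tau_n\sqrt{\log n}$ apart. Since $\|\varphi_t^{(p)}\|_\infty=O(\tau_n^{s-p})$, the Hölder inequality for $m^{(p)}$ holds for two points in distinct supports. For any other pair of points it reduces to the inequality for a single bump. Hence $m\in\mathcal H$. Let $\mathbb P$ and $\mathbb E$ refer to the joint law of $m$ and the data.

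*Disjoint failure events.* Fix a band $\mathcal B$, and let $\mathcal E$ be the event that it covers $m$. Events of this kind are complements of projections of measurable sets, so they are measurable after completion. Let $F_k$ be the event that

- cell $k$ is occupied,
- $m(t_k)\notin\mathcal B(t_k)$, and
- $m(x)\in\mathcal B(x)$ for all $x\notin C_k$.

The events $F_k$ are disjoint. To bound $\mathbb P(F_k)$ from below, condition on the other cells and on $(t_k,\iota_k)$, and change measure to the mean function with cell $k$ empty. That function vanishes on $C_k$ and agrees with $m$ elsewhere. Since $|C_k^\circ|\le1/K^*$,

$$
\mathbb P(F_k)\ge\frac{K^*}{2\log n}\,\mathbb E\Big[1_{\mathcal E}\,1(\text{cell }k\text{ empty})\sum_{\iota=\pm1}\int_{C_k^\circ}\Lambda(\iota\varphi_t)\,1\{\iota\varphi_t(t)\notin\mathcal B(t)\}\,dt\Big]. \tag{A.11}
$$

*Conclusion.* Let $\mathcal N=\{t:|\mathcal B(t)|<2(1-\delta)w_n(t;I_{\rm F})\}$. For $t\in\mathcal N$, at least one of the numbers $\pm\varphi_t(t)$ lies outside $\mathcal B(t)$. Let $\mathcal D$ be the set of $t$ that lie outside $\bigcup_kC_k^\circ$, or lie in an occupied cell, or satisfy $\min\{\Lambda(\varphi_t),\Lambda(-\varphi_t)\}<r_n$. This set does not depend on $\mathcal B$. By the construction and (A.10), $\mathbb E\,{\rm Leb}(\mathcal D)\to0$.

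Summing (A.11) over $k$ gives

$$
1\ge\frac{K^*r_n}{2\log n}\,\mathbb E\{1_{\mathcal E}\,{\rm Leb}(\mathcal N\setminus\mathcal D)\}.
$$

Because $b<1$, we have $K^*r_n/\log n\to\infty$. Hence $\mathbb E\{1_{\mathcal E}{\rm Leb}(\mathcal N)\}\to0$, uniformly in $\mathcal B$. By Markov's inequality, the same holds for $\mathbb P\{\mathcal E,\ {\rm Leb}(\mathcal N)>\delta\}$. The infimum over $m\in\mathcal H$ is at most this average over the prior. ∎

**Proof of Corollary 2.** In each of the stated cases $I=I_{\rm F}$. Apply Theorem 3 with $\delta/2$, and choose $m_n$ within $1/n$ of the infimum. By honesty, with $P_{m_n}$-probability at least $1-\alpha-o(1)$, we have $|\mathcal B(x)|\ge2(1-\delta/2)w_n(x;I_{\rm F})$ outside a set of measure at most $\delta/2$. Combine this with Theorem 2 and $A\tau_n\to0$. ∎
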